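# Logarithmically Many Landmarks Are Necessary and Sufficient for the Sub-Gaussian Nyström Kernel Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein discrepancy (KSD) compares a sample with a density known up to normalization. Kalinke, Szabó and Sriperumbudur proved that its Nyström estimator is $\sqrt n$-consistent for sub-Gaussian Stein features, using $\sqrt n\log n$ landmarks in the most favorable spectral regime. We determine how many landmarks their hypothesis requires. On $\mathbb R^d$, with no spectral assumption, the answer is of order $(d/s)\log n$ for $s$-smooth features and $d\log\log n$ for analytic features. Uniform sampling attains these orders, and no rule that selects landmarks from the sample does better in the worst case. Without smoothness, the optimal exponent under polynomial decay is $\gamma/2$ in place of $1/(2-\gamma)$. We also determine which translation-invariant kernels satisfy the hypothesis under the standard Gaussian null. The answer involves Sidon sets and excludes the kernels in common use.

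## 1 INTRODUCTION

The kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) measures goodness of fit through the score function of the target. Its classical estimators take time quadratic in the sample size $n$. Kalinke et al. (2025) project the empirical Stein embedding onto the span of $m$ subsampled features, called landmarks, which lowers the cost to $O(mn+m^3)$. Since Stein kernels are usually unbounded, they assume that the feature map is sub-Gaussian in the sense of Koltchinskii and Lounici (2017), and they prove $\sqrt n$-consistency under spectral decay. They name the verification of this assumption as a limitation.

The rate $n^{-1/2}$ is now known to be minimax optimal (Cribeiro-Ramallo et al., 2025), so the room for improvement lies in $m$. The subsequent testing theory (Kalinke et al., 2026) keeps the sub-Gaussian assumption and restates the same landmark counts for estimation. For bounded kernels, Chatalic et al. (2022) obtain similar counts with uniform sampling, and Chatalic et al. (2025) reduce them with leverage scores under spectral assumptions. Hayakawa et al. (2023) show that moment equivalence lets $O(N)$ random points integrate $N$ given functions. As for the assumption itself, Barzilai and Shamir (2024) show that the ordinary feature map of a Gaussian kernel on univariate Gaussian data is not sub-Gaussian.

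We show that the sub-Gaussian assumption is strong enough to determine the spectral decay, and that far fewer landmarks suffice under it. In the following summary, $\kappa$ is the sub-Gaussian constant and $\mathcal N$ is the effective dimension.

| Additional condition | Kalinke et al. (2025) | Sufficient | Necessary |
|---|---|---|---|
| $\mathcal N(\lambda)=O(\lambda^{-\gamma})$, $\gamma<1$ | $(n\log n)^{1/(2-\gamma)}$ | $n^{\gamma/2}$ | $n^{\gamma/2}$ |
| $\mathcal N(\lambda)=O(\log\frac1\lambda)$ | $\sqrt n\log n$ | $\log n$ | $\log n$ |
| $s$-smooth features | – | $\kappa^2\log\kappa\cdot\frac ds\log n$ | $\kappa^2\frac ds\log n$ |
| analytic features | – | $\kappa^2\log\kappa\cdot d\log\log n$ | $\kappa^2d\log\log n$ |

We make three **contributions**.

1. We prove that smooth sub-Gaussian features have exponentially decaying spectrum, and analytic ones doubly exponentially decaying spectrum. From this we derive logarithmic and doubly logarithmic landmark counts.
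2. We prove lower bounds that match in $n$ and, in the last two rows, also in $d$ and $s$, and in $\kappa$ up to $\log\kappa$. They hold for every target that is analytic on some ball. The bounds in the last three rows cover every way of selecting landmarks from the sample.
3. We characterize the translation-invariant kernels that satisfy the assumption under the standard Gaussian null. We also show that a kernel satisfying it under the null never separates the target from all alternatives.

Sections 2 and 3 fix the notation and the problem. Section 4 states the results and Section 5 their limitations. The appendices contain the proofs, auxiliary results and external statements.

## 2 NOTATIONS

We write $[N]=\{1,\dots,N\}$ and $|\cdot|$ for the Euclidean or $\ell^2$ norm. The symbol $\|\cdot\|$ denotes the norm of a reproducing kernel Hilbert space (RKHS) or an operator norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symbols $O,o,O_P,o_P$ and the phrase "for large $n$" may depend on the distributions and the kernel.

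For a random variable $Y$, let $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{|Y|^2/t^2}\le2\}$. A random vector $Z$ is isotropic if $\mathbb EZZ^{\mathsf T}=I$.

A subset of $\mathbb R$ is uniformly discrete if the distances between its points are bounded away from zero. A set $E\subset\mathbb Z$ is a *Sidon set* if there is a constant $C_E$ with $\sum|c_j|\le C_E\sup_x|\sum c_je^{\mathrm ijx}|$ for all finitely supported $(c_j)_{j\in E}$.

## 3 PROBLEM FORMULATION

The target $P$ has a positive $C^1$ density $p$ on $\mathbb R^d$. The base kernel $k$, with RKHS $\mathcal H_k$, has continuous derivatives of order up to one in each argument. The Stein operator $T_pf=\operatorname{div}(pf)/p$ maps $\mathcal H_k^d$ onto the RKHS $\mathcal H$ of the Stein kernel
$$h_p(x,y)=\frac1{p(x)p(y)}\sum_{l=1}^d\partial_{x_l}\partial_{y_l}\big[p(x)p(y)k(x,y)\big].$$
Its feature map $\phi(x)=h_p(\cdot,x)$ is continuous. We assume Stein's identity $\mathbb E_P\phi=0$.

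We observe i.i.d. points $X_1,\dots,X_n$ from a distribution $Q$ with $\mathbb E_Q\|\phi\|^2<\infty$. Put $\mu=\mathbb E_Q\phi$ and $\hat\mu=\frac1n\sum_i\phi(X_i)$. Let $\Pi$ be the orthogonal projection onto the span of the features of $m$ landmarks. The KSD, its quadratic-time estimator and its Nyström estimator are
$$S=\|\mu\|,\qquad \hat S_n=\|\hat\mu\|,\qquad \tilde S_n=\|\Pi\hat\mu\|.$$
Landmarks are *uniform* if they are drawn uniformly with replacement from the sample.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the centered covariance operator of $\phi$ under $Q$, and let $\mathcal N(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$. The following is Assumption 1 of Kalinke et al. (2025), with its constant named.

**Assumption 1.** There is $\kappa\ge2$ such that $\|F-\mathbb EF\|_{\psi_2}\le\kappa\|F-\mathbb EF\|_2$ under $Q$ for all $F\in\mathcal H$.

Set $\tau=2\kappa$. By the triangle inequality, every $F\in\mathcal H+\mathbb R$ then satisfies
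$$\|F\|_{\psi_2}\le\tau\|F\|_2,\qquad\text{and hence}\qquad \mathbb EF^4\le2\tau^4\|F\|_2^4.\tag{1}$$

We consider two regularity conditions. Each is required only on an open set of full $Q$-measure.

- **(H$_s$)**, for $s>0$: $\phi$ is locally $C^s$. That is, its derivatives of order $\lceil s\rceil-1$ are locally Hölder with exponent $s+1-\lceil s\rceil$.
- **(A)**: $\phi$ is real analytic.

For instance, (A) holds if $p$ and $k$ are real analytic, and (H$_s$) holds for every $s$ if they are $C^\infty$. We ask for the smallest $m$ that guarantees $|S-\tilde S_n|=O_P(n^{-1/2})$.

## 4 LANDMARK COMPLEXITY OF NYSTRÖM-KSD

Section 4.1 gives the upper bounds and Section 4.2 the lower bounds. Section 4.3 determines the scope of Assumption 1.

### 4.1 Guarantees

Under Assumption 1, any amount of smoothness makes a separate spectral assumption unnecessary.

**Theorem 1 (Forced spectral decay).** Let Assumption 1 hold. For all sufficiently small $\varepsilon>0$,
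$$\#\{j:\lambda_j>\varepsilon^2\}\lesssim\kappa^2\,\Gamma(\varepsilon),\qquad \Gamma(\varepsilon):=\begin{cases}\frac ds\log\frac1\varepsilon&\text{under (H}_s),\\ d\log\log\frac1\varepsilon&\text{under (A)}.\end{cases}$$

Thus, for an absolute $c>0$ and large $j$, we have $\lambda_j\le e^{-csj/(\kappa^2d)}$ under (H$_s$) and $\lambda_j\le\exp(-e^{cj/(\kappa^2d)})$ under (A). The proof uses no Stein structure and no density of $Q$. Its model is the classical fact that a Sidon set has $O(\log N)$ elements in $[N]$ (Rudin, 1960).

**Theorem 2 (Sufficient number of landmarks).** Let Assumption 1 hold and let the landmarks be uniform. Then $|S-\tilde S_n|=O_P(n^{-1/2})$ in each of the following cases, where $C$ is an absolute constant.

1. $\mathcal N(\lambda)=O(\lambda^{-\gamma})$ as $\lambda\to0$ for some $\gamma\in(0,1]$, and $m\ge cn^{\gamma/2}$ for some $c>0$.
2. $\mathcal N(\lambda)=O(\log\frac1\lambda)$ as $\lambda\to0$, and $m\ge C'\log n$ for a suitable $C'=C'(P,Q,k)$.
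3. (H$_s$) holds and $m\ge C\kappa^2\log\kappa\cdot\frac ds\log n$.
4. (A) holds and $m\ge C\kappa^2\log\kappa\cdot d\log\log n$.

In cases 2–4, moreover, $\hat S_n-\tilde S_n=o_P(n^{-1/2})$.

**Remark 1.**

(a) **Runtime.** The cost is $O(n\log n)$ in cases 2 and 3 and $O(n\log\log n)$ in case 4. In these cases $\sqrt n(\tilde S_n-S)$ and $\sqrt n(\hat S_n-S)$ have the same limit law. Case 1 gives a speed-up for every $\gamma\le1$, whereas the earlier count gives one only for $\gamma<1/2$.

(b) **Dependence on $S$.** Like Corollary 1 of Kalinke et al. (2025), the theorem concerns a fixed $Q$. In case 1 our constant involves $1/S$ when $S>0$. The same proof avoids this factor for $m\ge n^\gamma$, which is still below the earlier count. Cases 2–4 do not use it.

(c) **Technique.** Cases 1 and 2 adapt the head–tail argument of Krieg and Ullrich (2021); see also Hinrichs et al. (2021). Combined with Theorem 1, that argument would cost a factor $\kappa^6$ in cases 3 and 4. We reach $\kappa^2\log\kappa$ by splitting the landmarks into two batches.

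### 4.2 Lower Bounds

Fewer landmarks can fail for a single fixed kernel and sampling distribution.

**Theorem 3 (Necessary number of landmarks).** There are absolute constants $c,\kappa_0>0$ with the following property. Let $d\ge1$, let $\kappa\ge\kappa_0$, and let $p$ be real analytic on some ball. In each case below there are a kernel $k$ and a compactly supported $Q$, both independent of $n$, that satisfy Assumption 1 with constant $\kappa$ and for which
$$\sqrt n\,(S-\tilde S_n)\to\infty\quad\text{in probability}.$$

1. Given $\gamma\in(0,1)$: $\lambda_j$ is of exact order $j^{-1/\gamma}$, the landmarks are uniform, and $m=o(n^{\gamma/2})$.
2. Given $s>0$: (H$_s$) holds, and the landmarks are any $m\le c\kappa^2\frac ds\log n$ sample points, or any $m\le c\kappa^2\frac{\log n}{1+s}$ points of $\mathbb R^d$.
3. (A) holds, and the landmarks are any $m\le c\kappa^2d\log\log n$ sample points, or any $m\le c\kappa^2\log\log n$ points of $\mathbb R^d$.

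In cases 2 and 3, the landmarks may depend on the sample and on $Q$.

**Remark 2.**

(a) **Sharpness.** The example in case 2 has exponentially decaying spectrum, so it also matches case 2 of Theorem 2. The examples in cases 2 and 3 attain the bound of Theorem 1 up to an absolute constant.

(b) **Selection rules.** Cases 2 and 3 cover leverage scores, pivoted Cholesky and greedy selection. In the worst case, these save at most a factor of order $\log\kappa$ over uniform sampling. Optimizing the landmarks over all of $\mathbb R^d$ does not improve the order in $n$ either.

### 4.3 Scope of the Assumption

The one example of Assumption 1 in Kalinke et al. (2025) has a one-dimensional feature space. For translation-invariant kernels we can say much more.

**Theorem 4 (Translation-invariant kernels).** Let $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\,d\Lambda(\omega)$, where $\Lambda\ne0$ is a finite symmetric measure with finite second moment and support $\Sigma$.

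1. If $\Sigma=\mathbb R^d$, then Assumption 1 fails for every $P$ and every $Q$ with infinite support.
2. Let $P=Q=N(0,I_d)$. For $d\ge2$, Assumption 1 holds if and only if $\Sigma$ is finite. For $d=1$, it holds if and only if $\Sigma$ is uniformly discrete and $\{\lfloor\omega\rfloor:\omega\in\Sigma\}$ is a Sidon set.

**Example 1.** Part 1 excludes the Gaussian, inverse multiquadric and Matérn kernels. By part 2, the kernel $k(x,y)=\sum_{j\ge1}e^{-2^j}\cos(2^j(x-y))$ satisfies Assumption 1 for $P=Q=N(0,1)$. It is analytic and has infinite rank. For it, $O(\log\log n)$ landmarks reproduce the quadratic-time estimator up to $o_P(n^{-1/2})$.

Under the null, the assumption has a price for every kernel.

**Theorem 5 (Loss of separation).** Suppose Assumption 1 holds with $Q=P$. For every Borel set $B$ with $P(B)\le1/(128\kappa^4)$, there is a probability measure $Q'\le2P$ with $Q'(B)=0$ whose KSD from $P$ is zero.

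**Remark 3.** Theorems 4 and 5 restrict the hypothesis and do not show that the estimator fails. Without Assumption 1, the average of the features of $m\le n$ uniform landmarks is within $O_P(m^{-1/2})$ of $\mu$. Inequality (A.1) below then gives $|S-\tilde S_n|=O_P(n^{-1/2}+m^{-1})$ for each fixed $Q$. The choice $m=4\sqrt n$ in the experiments of Kalinke et al. (2025) is therefore $\sqrt n$-consistent whenever $\mathbb E_Q\|\phi\|^2<\infty$.

## 5 LIMITATIONS

A factor $\log\kappa$ separates our upper and lower bounds. All bounds are asymptotic for fixed $(P,Q,k)$ and assume exact arithmetic. The lower bounds concern the projection estimator $\tilde S_n$ and are worst-case over kernels. The polynomial lower bound is proved only for uniform landmarks and $\gamma<1$. By Theorem 4, our logarithmic counts do not apply to the Gaussian or inverse multiquadric kernel on continuous data, and neither does any other result that rests on Assumption 1.

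## A PROOFS

Let $(\sigma_j,e_j)$ be the eigenpairs of $A=\mathbb E_Q[\phi\otimes\phi]$, in decreasing order. Since $A$ is the covariance operator plus $\mu\otimes\mu$, we have $\sigma_{j+1}\le\lambda_j\le\sigma_j$.

For $N\le\operatorname{rank}A$, define the head and tail of $\phi$ by
$$Z(x)=\big(e_j(x)/\sqrt{\sigma_j}\big)_{j\le N},\qquad \phi^\perp(x)=\phi(x)-\sum_{j\le N}e_j(x)e_j.$$
The vector $Z$ is isotropic, and (1) gives $\|\langle Z,u\rangle\|_{\psi_2}\le\tau|u|$. Every $F\in\mathcal H$ with $\|F\|\le1$ can be written as
$$F=\langle Z,u\rangle+\langle\phi^\perp,F\rangle,\qquad\text{with}\quad\|F\|_2^2\le|u|^2+\sigma_{N+1}.\tag{A.0}$$

Put $\rho=\|(I-\Pi)\mu\|$. From $S^2-\|\Pi\mu\|^2=\rho^2$ we obtain
$$\big|\tilde S_n-\|\Pi\mu\|\big|\le\|\hat\mu-\mu\|=O_P(n^{-1/2}),\qquad \frac{\rho^2}{2S}\le S-\|\Pi\mu\|\le\frac{\rho^2}S\le\rho.\tag{A.1}$$
The second chain is for $S>0$. If $S=0$, then $S-\|\Pi\mu\|=0$.

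### A.1 Proof of Theorem 1

Since $\lambda_j\le\sigma_j$, the claim follows from the bound $N\le2R$ in Lemma B.2. ∎

### A.2 Proof of Theorem 2

**Reduction.** Define
$$r=\sup\{\|F\|_2:\ \|F\|\le1,\ F\text{ vanishes at the landmarks}\}.$$
Then $r^2=\|(I-\Pi)A(I-\Pi)\|$ and $\rho\le r$. By (A.1), case 1 follows once $r^2=O_P(n^{-1/2})$.

Condition on the landmarks and their indices. The remaining sample points are i.i.d., and $(I-\Pi)\phi$ vanishes at the landmarks. The $j$-th eigenvalue of $(I-\Pi)A(I-\Pi)$ is at most $\min(\sigma_j,r^2)$. Hence the conditional mean of $\|(I-\Pi)\hat\mu\|^2$ is at most
$$r^2+\frac1n\sum_j\min(\sigma_j,r^2).$$
The sum tends to zero with $r$. Since $0\le\hat S_n-\tilde S_n\le\|(I-\Pi)\hat\mu\|$, all claims in cases 2–4 follow once $r=o_P(n^{-1/2})$.

Adding landmarks can only decrease $r$, so we may take $m$ at its threshold. Then $m\to\infty$ and $m=o(n)$. The expected number of repeated indices is at most $m^2/(2n)$. With probability at least $1-m/n$, there are thus at least $m/2$ distinct indices. It suffices to bound $r$ for $m'=\lfloor m/2\rfloor$ i.i.d. landmarks from $Q$. Write $Z_i$ and $\phi_i^\perp$ for the head and tail at the $i$-th landmark.

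**Cases 1 and 2.** Take $N=\min\{\lfloor m'/(C_1\tau^4)\rfloor,\operatorname{rank}A\}$, with $C_1$ from Theorem C.2(a). With probability tending to one, every $F$ in the definition of $r$ satisfies
$$\frac{|u|^2}2\le\frac1{m'}\sum_i\langle Z_i,u\rangle^2=\frac1{m'}\sum_i\langle\phi_i^\perp,F\rangle^2\le\Big\|\frac1{m'}\sum_i\phi_i^\perp\otimes\phi_i^\perp\Big\|.$$
Apply Theorem C.1 to $\phi^\perp$ multiplied by an independent random sign. With (A.0), this gives
$$r^2=O_P\Big(\sigma_{N+1}+\frac1{m'}\sum_{j>N}\sigma_j\Big).$$

Note that $\mathcal N(\lambda_j)\ge j/2$ when $\lambda_j>0$. In case 1 this gives $\sigma_j=O(j^{-1/\gamma})$, so $r^2=O_P(m^{-1/\gamma})=O_P(n^{-1/2})$. For $\gamma=1$, we bound the tail sum by $\operatorname{tr}A$. In case 2, $\sigma_j$ decays exponentially, so $r^2=O_P(e^{-c'm})$ for some $c'>0$, and $C'=2/c'$ suffices.

**Cases 3 and 4.** Apply Lemma B.2 with $\varepsilon=1/n$. Thus $N=\#\{j:\sigma_j>\varepsilon^2\}\le2R$, where $R=64\tau^2\Gamma(1/n)\to\infty$. We use two disjoint batches of landmarks, of sizes
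$$m_1=\lceil4R\log(2e\tau^4)\rceil,\qquad m_2=\lceil2C_1R\rceil.$$
For a large absolute $C$ we have $m_1+m_2\le m'$.

*First batch.* Let $Y_i=R^{-1}Z_iZ_i^{\mathsf T}\mathbf 1\{|Z_i|^2\le R\}$, and let $B=\sum_iY_i$ over this batch. Since $0\preceq Y_i\preceq I$, Lemma B.2 gives
$$\mathbb Ee^{-Y_i}\preceq I-\tfrac12\mathbb EY_i\preceq\big(1-\tfrac1{4R}\big)I.$$
Iterating the Golden–Thompson inequality, as in Ahlswede and Winter (2002), yields $\mathbb E\operatorname{tr}e^{-B}\le2Re^{-m_1/(4R)}$.

Let $W$ be the span of the eigenvectors of $B$ with eigenvalue less than one. Then $\mathbb E\dim W\le e\,\mathbb E\operatorname{tr}e^{-B}\le R/\tau^4$. By rank-one interlacing, replacing one landmark changes $\dim W$ by at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}(\dim W)\le m_1/2=O(R)$. Hence $\dim W\le2R/\tau^4$ with probability tending to one.

*Second batch.* Condition on such a $W$. Since $m_2\ge C_1\tau^4\dim W$, Theorem C.2(a) applies to the projection of $Z$ onto $W$. With probability tending to one,
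$$\sum_{\text{batch }2}\langle Z_i,v\rangle^2\ge\frac{m_2}2|v|^2\qquad\text{for all }v\in W.$$

*Combination.* Let $\Xi=\sum_i\|\phi_i^\perp\|^2$, summed over both batches. For $F$ in the definition of $r$, (A.0) gives $\sum_i\langle Z_i,u\rangle^2\le\Xi$. Write $u=u_1+u_2$ with $u_1\perp W$ and $u_2\in W$. The two batches give
$$R|u_1|^2\le R\,u^{\mathsf T}Bu\le\Xi,\qquad \frac{m_2}2|u_2|^2\le2\Xi+2|u_1|^2\sum_{\text{batch }2}|Z_i|^2.$$
The last sum has mean $m_2N\le2m_2R$. Therefore $|u|^2\le O_P(1)\,\Xi$ uniformly in $F$, and $r^2\le\varepsilon^2+O_P(1)\,\Xi$.

Finally, applying Lemma B.2 at all scales below $\varepsilon$ shows that
$$\mathbb E\|\phi^\perp\|^2\le\int_0^{\varepsilon^2}\#\{j:\sigma_j>t\}\,dt=O\big(\varepsilon^2\log\tfrac1\varepsilon\big).$$
Thus $r^2=O_P(n^{-2}\log^2n)$. ∎

### A.3 Proof of Theorem 3

**Step 1: a lacunary system.** Fix $x_0$ in the ball where $p$ is analytic, and put $w=p(x_0)/p$. Choose a closed axis-parallel cube $K$ in the ball on which $|w-1|\le1/10$. Let $U$ be the uniform law on $K$. Let $y=y(x)$ be the translation and dilation taking $K$ onto $[0,2\pi]^d$.

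Fix an integer $J\ge1$. For $i\in[d]$, $q\in\{1,3,\dots,2J-1\}$ and $j\ge1$, consider the functions
$$\sqrt2\cos(q2^jy_i),\qquad\sqrt2\sin(q2^jy_i).$$
Denote them by $z_\nu$. In formulas involving $\nu$, the letters $i$ and $j$ refer to its coordinate and its level. Each level contains $2dJ$ functions. Under $U$, all of them are centered and orthonormal.

For fixed $(i,q)$, Theorem C.4 bounds the $\psi_2$ norm of a linear combination by an absolute constant times its $L_2$ norm. This persists when we sum over the independent coordinates $i$. The triangle and Cauchy–Schwarz inequalities over $q$ then give
$$\Big\|\sum_\nu b_\nu z_\nu\Big\|_{\psi_2(U)}\lesssim\sqrt J\,|b|.\tag{A.2}$$

**Step 2: the kernel.** In cases 1, 2 and 3 respectively, set
$$a_j=j^{-1/(2\gamma)},\qquad a_j=4^{-sj},\qquad a_j=e^{-2^j}.$$
Let $\zeta_\nu$ be the mean-zero periodic antiderivative of $z_\nu$ in $x_i$. Let $\chi$ be smooth, compactly supported in the ball, and equal to one near $K$. Define
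$$k(x,x')=\sum_\nu a_j^2\,(w\chi\zeta_\nu)(x)\,(w\chi\zeta_\nu)(x').$$
The functions $w\chi\zeta_\nu$ are uniformly bounded in $C^1$, and $\sum_ja_j^2<\infty$. So $k$ has the required derivatives. All functions in $\mathcal H_k$ have compact support, so Stein's identity holds.

Since $pw$ is constant, $h_p$ has the feature map $(a_jw\,\partial_l(\chi\zeta_\nu))_{\nu,l}\in\ell^2$, which we identify isometrically with $\phi$. Near $K$, only the coordinates with $l=i$ are nonzero, and they equal $a_jwz_\nu$.

In case 2, level $j$ has $C^s$ norm $O(a_j2^{sj})$ near $K$. This is summable, so (H$_s$) holds. In case 3, the map $(a_jz_\nu)_\nu$ extends holomorphically to $\max_i|\operatorname{Im}y_i|<1/(2J)$, so (A) holds.

**Step 3: the sampling distributions.** Put $\beta_j=1/(10dJj^2)$. For $\theta=(\theta_\nu)$ with entries in $[-1,1]$, define
$$\frac{dQ_\theta}{dU}=\frac{c_\theta}w\Big(1+\sum_\nu\theta_\nu\beta_jz_\nu\Big).$$
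The sum is at most $1/2$ in absolute value. Hence the normalizing constant $c_\theta$ lies in $[0.9,1.1]$, and the density lies in $[2/5,2]$. By orthonormality, coordinate $(\nu,i)$ of $\mu$ equals
$$c_\theta a_j\beta_j\theta_\nu.\tag{A.3}$$

On $K$, each $F\in\mathcal H$ has the form $wg$, where $g=\sum_\nu a_ju_\nu z_\nu$ and $u\in\ell^2$. For every constant $t$, in $L_2(U)$,
$$\|wg-t\|_2\ge\|g-t\|_2-0.1\|g\|_2\ge0.9\|g\|_2.$$
It follows that $\operatorname{Var}_{Q_\theta}F\asymp\sum_\nu a_j^2u_\nu^2$. So the covariance eigenvalues are comparable to the numbers $a_j^2$, each repeated $2dJ$ times.

Since $Q_\theta\le2U$, (A.2) also shows that Assumption 1 holds with constant $\kappa_0\sqrt J$ for an absolute $\kappa_0\ge2$. Take $J=1$ in case 1, and $J=\lfloor\kappa^2/\kappa_0^2\rfloor\asymp\kappa^2$ otherwise.

**Step 4: case 1.** Let $\theta$ be the unit vector at an index $\nu_0$ of level one, so that $S>0$. The distinct landmarks are i.i.d. Adding independent draws only decreases $\rho$. We may therefore assume that there are exactly $m$ i.i.d. landmarks $x_1,\dots,x_m$, with $m\to\infty$ and $m=o(n^{\gamma/2})$.

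Let $N=C_2m$, for a large absolute integer $C_2$. Let $V_l\in\mathbb R^{2N}$ list the values $z_\nu(x_l)$ with $i=1$ and $N<j\le2N$. Under $U$, these vectors are independent, isotropic and sub-Gaussian, and $|V_l|^2=2N$. By Theorem C.2(b),
$$\Big|\sum_l\alpha_lV_l\Big|^2\ge\frac N2|\alpha|^2\quad\text{for all }\alpha\in\mathbb R^m,$$
except with probability $2e^{-c_2N}$, where $c_2>0$ is absolute. Under $Q_\theta$, the exceptional probability is at most $2^{m+1}e^{-c_2N}$, which tends to zero for large $C_2$.

Consider the residual $\mu-\sum_l\alpha_l\phi(x_l)/w(x_l)$.

- If $|\alpha|\le\beta_1/(4\sqrt m)$, its coordinate at $\nu_0$ is at least $(0.9-\sqrt2/4)\beta_1\ge\beta_1/2$.
- Otherwise, its coordinates at levels $N<j\le2N$ have squared norm at least $a_{2N}^2N\beta_1^2/(32m)$.

Hence $\rho^2\ge c'm^{-1/\gamma}$ for some $c'>0$, with probability tending to one. Now (A.1) proves case 1.

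**Step 5: reduction in cases 2 and 3.** Draw the $\theta_\nu$ independently and uniformly from $[-1,1]$. Throughout, $n$ is large. Let $L$ be the largest level with $a_L\ge n^{-1/20}$, and put $N=2dJL$ and $\delta=n^{-1/10}$.

We have $L\asymp s^{-1}\log n$ in case 2 and $L\asymp\log\log n$ in case 3. Also $\beta_L\ge n^{-1/20}$, so $a_j\beta_j\ge\delta$ for $j\le L$.

Suppose landmarks $x_1,\dots,x_m$ achieve $\rho\le\delta^2/2$. By (A.3), there is $\alpha\in\mathbb R^m$ such that
$$\Big|\theta_\nu-\frac1{\beta_j}\sum_{l=1}^m\alpha_l\,\partial_i(\chi\zeta_\nu)(x_l)\Big|\le\delta\quad\text{for all }N\text{ indices with }j\le L.\tag{A.4}$$
We show that admissible landmarks satisfying (A.4) exist with probability at most $n^{-N/40}$.

**Step 6: landmarks from the sample.** Let $m=\lfloor N/100\rfloor$. For fixed landmarks, (A.4) places the first $N$ coordinates of $\theta$ within sup-distance $\delta$ of a fixed subspace $V\subset\mathbb R^N$ of dimension at most $m$.

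In a basis matrix of $V$, choose $\dim V$ rows whose determinant has the largest absolute value. By Cramer's rule, every other coordinate on $V$ is a combination of the chosen ones with coefficients in $[-1,1]$. Given the chosen coordinates of $\theta$, each other coordinate must therefore lie in an interval of length $2(m+1)\delta$. This has probability at most
$$((m+1)\delta)^{N-m}\le n^{-(N-m)/20}.$$

The sample has at most $n^m$ subsets of size $m$. Given $\theta$, each has law $Q_\theta^m\le2^mU^m$, and $U$ does not depend on $\theta$. The joint probability that some subset satisfies (A.4) is thus at most
$$(2n)^mn^{-(N-m)/20}\le n^{-N/40}.$$

**Step 7: arbitrary landmarks.** We count sign patterns, following Warren (1968). Read $1/s$ as zero in case 3, and let $m=\lfloor N/(160d(1+1/s))\rfloor$. The quantity
$$\alpha\,\partial_i(\chi\zeta_\nu)=(\alpha\chi)z_\nu+(\alpha\,\partial_i\chi)\zeta_\nu$$
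is a polynomial of degree at most $D=2J2^L$ in the $3d+1$ numbers $\alpha\chi$ and $(\alpha\,\partial_i\chi,\cos y_i,\sin y_i)_{i\in[d]}$. So the $N$ approximants in (A.4) are polynomials in $v=(3d+1)m\le N/(40(1+1/s))$ real variables.

Divide $[-1,1]$ into $G=\lfloor1/\delta\rfloor$ equal intervals, and compare each approximant with all $G+1$ endpoints. We have $2^L\le n^{1/(40s)}$ in case 2 and $2^L\le\log n$ in case 3. By Theorem C.3, the number of sign patterns is at most
$$\big(8eDN(G+1)\big)^v\le n^{(1+1/s)v}\le n^{N/40}.$$
Given a pattern, (A.4) confines each $\theta_\nu$ to an interval of length at most $4/G$. This has probability at most $(2/G)^N\le n^{-N/20}$. The total probability is again at most $n^{-N/40}$.

**Step 8: a fixed distribution.** Since $N\to\infty$, the bounds in Steps 6 and 7 are summable in $n$. By Fubini's theorem and the Borel–Cantelli lemma, almost every $\theta$ has the following property. Almost surely, for all large $n$, every admissible landmark set has $\rho>\delta^2/2$.

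Fix such a $\theta\ne0$ and take $Q=Q_\theta$. By (A.1), simultaneously for all these landmark sets,
$$S-\tilde S_n\ge\frac{n^{-2/5}}{8S}-\|\hat\mu-\mu\|.$$
The last term is $O_P(n^{-1/2})$. Since $J\asymp\kappa^2$, the values of $m$ in Steps 6 and 7 have the orders stated in the theorem. ∎

### A.4 Proof of Theorem 4

Let $\mathcal W$ be the closure of $\mathcal H+\mathrm i\mathcal H$ in $L_2(Q)$. Under Assumption 1, (1) and Fatou's lemma give
$$\|F\|_{\psi_2}\le2\tau\|F\|_2\qquad(F\in\mathcal W).\tag{A.5}$$
Since $h_p(x,x)=\Lambda(\mathbb R^d)|\nabla\log p(x)|^2+\int|\omega|^2d\Lambda$, the score is in $L_2(Q)$.

Let $B$ be a ball centered at $\omega\in\Sigma$. The function $\Lambda(B)^{-1}\int_Be^{\mathrm i\omega'\cdot x}d\Lambda(\omega')$ belongs to $\mathcal H_k+\mathrm i\mathcal H_k$. As $B$ shrinks, it converges boundedly and pointwise to $e^{\mathrm i\omega\cdot x}$, together with its gradient. Hence
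$$T_p(ve^{\mathrm i\omega\cdot x})\in\mathcal W\qquad(\omega\in\Sigma,\ v\in\mathbb C^d).$$

**Part 1.** By Fourier inversion, $\mathcal W$ contains $T_pf$ for every smooth compactly supported vector field $f$. Since $Q$ has infinite support, there are balls $B$ of arbitrarily small mass centered at support points $x_0$.

Choose $f$ supported in $B$ with $f(x_0)=0$ and $\operatorname{div}f(x_0)=1$. Then $F=T_pf$ is continuous, equals one at $x_0$, and vanishes outside $B$. In particular $\|F\|_2>0$. By Cauchy–Schwarz and (A.5),
$$\|F\|_2^4\le Q(B)\,\mathbb EF^4\le32\tau^4Q(B)\|F\|_2^4.$$
This is impossible when $Q(B)$ is small.

**Part 2.** Now $T_pf=\operatorname{div}f-x\cdot f$, and these functions are centered. If $\Sigma$ is finite, then $\mathcal H$ is a finite-dimensional space of functions of at most linear growth, so Assumption 1 holds. In Steps 1–3 we assume (A.5).

*Step 1: $\Sigma$ has no accumulation point.* Suppose $\omega_j\to\omega$ in $\Sigma$, with $\omega_j\ne\omega$ and $(\omega_j-\omega)/|\omega_j-\omega|\to v$. Difference quotients and dominated convergence show that $\mathcal W$ contains
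$$T_p\big(v\,(v\cdot x)e^{\mathrm i\omega\cdot x}\big)=\big(1+\mathrm i(v\cdot\omega)(v\cdot x)-(v\cdot x)^2\big)e^{\mathrm i\omega\cdot x}.$$
This function is not sub-Gaussian, which contradicts (A.5).

*Step 2: a forbidden sequence.* We claim that there are no unit vector $v$, frequencies $|\omega_j|\to\infty$ and functions $F_j\in\mathcal W$ with
$$\|F_j-(v\cdot x)e^{\mathrm i\omega_j\cdot x}\|_2\to0.$$
Suppose otherwise, and fix an integer $M$. Let $j_1,\dots,j_M\to\infty$ with $|\omega_{j_{l+1}}|/|\omega_{j_l}|\to\infty$. Every fixed nonzero integer combination of these frequencies diverges. The Gaussian characteristic function then shows that
$$(X,e^{\mathrm i\omega_{j_1}\cdot X},\dots,e^{\mathrm i\omega_{j_M}\cdot X})\to(X,Y_1,\dots,Y_M)$$
in law, where the $Y_l$ are uniform on the unit circle and all components of the limit are independent.

Thus $M^{-1/2}\sum_lF_{j_l}$ converges in law to $(v\cdot X)M^{-1/2}\sum_lY_l$. Its $L_2$ norm tends to one by the Riemann–Lebesgue lemma. By Fatou's lemma, the limit has $\psi_2$ norm at most $2\tau$. Letting $M\to\infty$, the product of independent standard real and complex Gaussian variables would be sub-Gaussian, which is false.

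*Step 3: consequences.* Let $d\ge2$ and suppose $\Sigma$ is infinite. By Step 1, it contains frequencies with $|\omega_j|\to\infty$. Choose unit vectors $v_j\perp\omega_j$, and pass to a subsequence with $v_j\to v$. The functions $T_p(-v_je^{\mathrm i\omega_j\cdot x})=(v_j\cdot x)e^{\mathrm i\omega_j\cdot x}$ contradict Step 2. This settles $d\ge2$.

Let $d=1$ and suppose $\Sigma$ is not uniformly discrete. By Step 1, it contains pairs $\omega_j,\omega_j+\eta_j$ with $|\omega_j|\to\infty$ and $0\ne\eta_j\to0$. Put $u_j=(e^{\mathrm i\eta_jx}-1)/(\mathrm i\eta_j)$. Then $u_j\to x$ pointwise, $|u_j|\le|x|$ and $|u_j'|=1$. The functions
$$T_p\Big(\frac{u_je^{\mathrm i\omega_jx}}{\mathrm i\omega_j}\Big)=\Big(u_j+\frac{u_j'-xu_j}{\mathrm i\omega_j}\Big)e^{\mathrm i\omega_jx}$$
again contradict Step 2.

*Step 4: uniformly discrete $\Sigma\subset\mathbb R$.* Constants in this step may depend on $\Sigma$. Finite sums $f=\sum_{\omega\in\Sigma}c_\omega e^{\mathrm i\omega x}$ are dense in $\mathcal H_k+\mathrm i\mathcal H_k$. So Assumption 1 is equivalent to a bound $\|T_pf\|_{\psi_2}\le C\|T_pf\|_2$ for these sums.

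The norm $\|f\|_2$ is comparable to $|c|$. The lower bound follows from Theorem C.5. The upper bound holds because the Gram matrix $(e^{-(\omega-\omega')^2/2})$ has bounded row sums.

Gaussian integration by parts gives $\|T_pf\|_2^2=\|f\|_2^2+\|f'\|_2^2$. Hence $\|T_pf\|_2$ is comparable to $|b|$, where $b_\omega=(1+\mathrm i\omega)c_\omega$. Since $\sum_\omega(1+\omega^2)^{-1}<\infty$, Cauchy–Schwarz gives $\sup|f|\le C|b|$. Therefore
$$\sum_\omega b_\omega e^{\mathrm i\omega x}-T_pf=(1+x)f$$
has $\psi_2$ norm at most $C|b|$. It follows that Assumption 1 is equivalent to
$$\Big\|\sum_\omega b_\omega e^{\mathrm i\omega x}\Big\|_{\psi_2}\le C|b|\quad\text{for all finitely supported }b.\tag{A.6}$$

Let $U_0$ be the uniform law on $[-\pi,\pi]$. The Gaussian law dominates a multiple of $U_0$, and is dominated by a multiple of a mixture of translates of $U_0$. Translation changes only the phases of the $b_\omega$. So (A.6) holds under the Gaussian law if and only if it holds under $U_0$.

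Finally, for $|\omega-\omega'|\le1$, expand
$$e^{\mathrm i\omega x}=\sum_{l\ge0}\frac{(\mathrm ix)^l}{l!}(\omega-\omega')^le^{\mathrm i\omega'x}.$$
Under $U_0$, this transfers (A.6) between any two frequency sets matched bijectively within distance one, at the cost of a factor $e^\pi$. The set $\Sigma$ is a finite union of sets on which $\omega\mapsto\lfloor\omega\rfloor$ is injective, and (A.6) is preserved by subsets and finite unions. Thus (A.6) holds for $\Sigma$ if and only if it holds for $\{\lfloor\omega\rfloor:\omega\in\Sigma\}$. Theorem C.4 completes the proof. ∎

### A.5 Proof of Theorem 5

Let $F\in\mathcal H+\mathbb R$. Hölder's inequality $\|F\|_2^2\le\|F\|_1^{2/3}\|F\|_4^{4/3}$ and (1) give $\|F\|_2\le\sqrt2\tau^2\|F\|_1$. Since $P(B)\le1/(8\tau^4)$, Cauchy–Schwarz yields $\int_B|F|\,dP\le\|F\|_1/2$. Hence
$$\Big|\int_BF\,dP\Big|\le\int_{B^c}|F|\,dP.$$
By the Hahn–Banach theorem in $L_1(B^c,P)$, there is $g$ with $|g|\le1$ and $\int_BF\,dP=\int_{B^c}gF\,dP$ for all such $F$.

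Put $dQ'=(1+g)\mathbf 1_{B^c}\,dP$. Then $0\le Q'\le2P$, and $Q'$ and $P$ give the same integral to every $F\in\mathcal H+\mathbb R$. So $Q'$ is a probability measure with $\mathbb E_{Q'}\phi=\mathbb E_P\phi=0$. ∎

## B AUXILIARY RESULTS

Lemma B.1 shows that a polynomial map has few nearly orthogonal values. It uses the entrywise-power argument of Alon (2009). Lemma B.2 converts this into a bound on the head $Z$.

**Lemma B.1 (Nearly orthogonal values).** Let $K\subset\mathbb R^d$ be partitioned into $M$ pieces. Suppose $g:K\to\mathbb R^N$ is a polynomial of degree at most $D\ge1$ on each piece. If $g(x_1),\dots,g(x_T)$ are nonzero and their pairwise cosines are at most $1/2$ in absolute value, then $T\le M(7D)^{2d}$.

*Proof.* By the pigeonhole principle, it suffices to treat $M=1$ and $T\ge2$. Let $q=\lceil\log_2T\rceil$. The matrix of $q$-th powers of the cosines has unit diagonal and off-diagonal absolute row sums at most $(T-1)2^{-q}<1$. It is therefore invertible.

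Consequently, the $T$ polynomials $x\mapsto\langle g(x),g(x_j)\rangle^q$ are linearly independent. Their degrees are at most $qD$, so
$$T\le\binom{qD+d}d\le\big(eD(1+q/d)\big)^d.$$
Use $\log(1+t)\le\log4+(t-3)/4$ and $q/4\le\frac14+\frac12\log T$. This gives $\log T\le d\log(7D)+\frac12\log T$, as required. ∎

**Lemma B.2 (Truncation of the head).** Let Assumption 1 and either (H$_s$) or (A) hold. Put $N=\#\{j:\sigma_j>\varepsilon^2\}$ and $R=64\tau^2\Gamma(\varepsilon)$. For all sufficiently small $\varepsilon$,
$$\mathbb E\big[ZZ^{\mathsf T}\mathbf 1\{|Z|^2\le R\}\big]\succeq\tfrac12I\qquad\text{and}\qquad N\le2R.$$

*Proof.* Let $\eta=1/(16\tau^4)$. Choose a compact subset $K$ of the open set of regularity with $Q(K)\ge1-\eta$. On $K$, the map $\phi$ is uniformly within $\varepsilon$ of an $\mathcal H$-valued piecewise polynomial with $M$ pieces and degree at most $D$, as follows.

- Under (H$_s$), Taylor expansion on a grid of mesh proportional to $\varepsilon^{1/s}$ gives $M=O(\varepsilon^{-d/s})$ and $D=\lceil s\rceil$.
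- Under (A), finitely many balls with geometrically convergent Taylor series cover $K$. This gives $M=O(1)$ and $D=O(\log\frac1\varepsilon)$.

In both cases $M(7D)^{2d}=O(e^{2\Gamma(\varepsilon)})$. The linear map taking $\phi(x)$ to $Z(x)$ has norm at most $1/\varepsilon$. So $|Z-g|\le1$ on $K$ for a piecewise polynomial $g$ with the same $M$ and $D$.

Let $G=\{x\in K:|Z(x)|^2>R\}$, and take $\varepsilon$ small enough that $R\ge36$. Choose a maximal family $x_1,\dots,x_T\in G$ whose values under $g$ have pairwise cosines at most $1/2$ in absolute value. Lemma B.1 gives $T=O(e^{2\Gamma(\varepsilon)})$.

Put $u_l=g(x_l)/|g(x_l)|$. By maximality, each $x\in G$ has an index $l$ with $|\langle g(x),u_l\rangle|>|g(x)|/2$. For that index,
$$|\langle Z(x),u_l\rangle|\ge\frac{\sqrt R-1}2-1\ge\frac{\sqrt R}4.$$
The sub-Gaussian tail bound and a union bound give
$$Q(G)\le2Te^{-R/(16\tau^2)}=O(e^{-2\Gamma(\varepsilon)}).$$
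Hence $Q(|Z|^2>R)\le2\eta$ for small $\varepsilon$.

For every unit vector $u$, Cauchy–Schwarz and (1) now give
$$\mathbb E\big[\langle Z,u\rangle^2\mathbf 1\{|Z|^2>R\}\big]\le\sqrt{2\tau^4\cdot2\eta}=\tfrac12.$$
The first claim follows by isotropy. Taking traces gives $N/2\le R$. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1** (Koltchinskii and Lounici, 2017, Theorem 9 with $t=m$). Let $Y_1,\dots,Y_m$ be i.i.d. centered vectors in a separable Hilbert space, with trace-class covariance $V$. Suppose $\|\langle Y_1,u\rangle\|_{\psi_2}\le\tau\|\langle Y_1,u\rangle\|_2$ for all $u$. With probability at least $1-e^{-m}$,
$$\Big\|\frac1m\sum_iY_i\otimes Y_i\Big\|\le C_\tau\Big(\|V\|+\frac{\operatorname{tr}V}m\Big),$$
where $C_\tau$ depends only on $\tau$.

**Theorem C.2** (Vershynin, 2012, Theorem 5.39 with its proof, and Theorem 5.58). Let $Z_1,\dots,Z_m\in\mathbb R^N$ be independent and isotropic, with $\|\langle Z_i,u\rangle\|_{\psi_2}\le\tau|u|$ for all $u$.

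(a) There are absolute constants $C_1,c>0$ such that, if $m\ge C_1\tau^4N$, then $\sum_iZ_iZ_i^{\mathsf T}\succeq\frac m2I$ with probability at least $1-2e^{-cm/\tau^4}$.

(b) If $m\le N$ and $|Z_i|^2=N$ almost surely, then for $t\ge0$, with probability at least $1-2e^{-c_\tau t^2}$,
$$\Big|\sum_i\alpha_iZ_i\Big|\ge(\sqrt N-C_\tau\sqrt m-t)|\alpha|\quad\text{for all }\alpha\in\mathbb R^m.$$

**Theorem C.3** (Warren, 1968, in the form of Goldberg and Jerrum, 1995). A family of $M\ge v$ polynomials of degree at most $D\ge1$ in $v$ real variables realizes at most $(8eDM/v)^v$ sign patterns in $\{-1,0,1\}^M$.

**Theorem C.4** (Rudin, 1960; Pisier, 1978). A set $E\subset\mathbb Z$ is a Sidon set if and only if there is a constant $C$ with $\|\sum_{j\in E}c_je^{\mathrm ijx}\|_{\psi_2}\le C|c|$ for all finitely supported $c$, under the uniform law on $[-\pi,\pi]$. The set $\{\pm2^j:j\ge1\}$ is a Sidon set.

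**Theorem C.5** (Ingham, 1936). Let the points of $\Sigma\subset\mathbb R$ be at least $\eta>0$ apart, and let $T>\pi/\eta$. There is $c_{T,\eta}>0$ such that
$$\int_{-T}^T\Big|\sum_{\omega\in\Sigma}b_\omega e^{\mathrm i\omega x}\Big|^2dx\ge c_{T,\eta}|b|^2$$
for all finitely supported $b$.
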